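# The A/B Testing Problem with a Fixed Significance Level

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-neutral firm observes a Gaussian experiment about an idea and implements the idea if a one-sided test rejects at level $\alpha<1/2$. Under a Gaussian prior, this rule of thumb is optimal for at most one sample size. We determine how far the case against the rule extends to other priors with a finite mean. We provide four results. First, there are priors under which the rule is exactly optimal at every sample size, and we characterize all of them through a Brownian hitting time. Second, these priors have fat tails, with a sharp critical moment of order about 1.17 for the 5% rule. Third, for every moment condition we find the largest share of the value of experimentation that the rule can retain at all sample sizes. For mean-zero priors and critical values of at most 2, we also find the largest share of profits that it can retain at all costs of data. Fourth, among priors with success rate $\alpha$ and no atom at zero, those that make the rule optimal are exactly those that maximize an aggregate measure of the demand for data.

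## 1 Introduction

Firms run A/B tests of very different sizes, and they usually read them all in the same way: an idea is implemented if its estimated effect is significant at the 5% level. Decision theorists have long objected that the significance level should change with the amount of data.

Azevedo, Mao, Montiel Olea and Velez (2023) make this objection precise for a firm with a Gaussian prior.[^1] The optimal threshold t-statistic is then a multiple of $1/\sqrt n$, so it equals 1.645 for at most one sample size $n$. Their numerical examples show that standard rules of thumb can be costly. One might expect the conclusion to hold for every prior, because a prior fixes a scale for idea quality and a significance level does not.

This paper shows that it does not hold for every prior, and finds exactly where it stops. We keep their model but allow any prior with a finite mean that gives positive probability to both gains and losses.

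We present four main results. First, we find all priors under which the level-$\alpha$ rule is optimal at every sample size (proposition 1). The distribution of losses is arbitrary, and it determines the distribution of gains. The two are linked by the time that a Brownian motion takes to travel from one square-root boundary to another.

Second, these priors have testable features (proposition 2). The average idea is worth zero. Exactly a fraction $\alpha$ of the ideas with a nonzero effect are improvements. Gains have an infinite moment of some explicit order $\gamma_\alpha\in(1,2)$, and this order is sharp. For the 5% rule, $\gamma_\alpha\approx1.17$.

Third, we prove tight lower bounds on what the rule loses when tails are thinner (propositions 3 and 4). For example, if idea quality has a finite moment of order 1.75, there is a sample size at which the 5% rule forgoes more than 39% of the value of the experiment. If the prior also has mean zero, there is a cost of data at which the rule forgoes more than half of profits, even with the best sample size for the rule. These bounds require no smoothness or regularity of the tails.

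Fourth, we bound the demand for data under all priors with success rate $\alpha$ and no atom at zero (proposition 5). Among them, the priors of proposition 1 are exactly the cases of equality.

Section 2 describes the model, section 3 states the results, and section 4 gives numerical values. Section 5 concludes, and the appendix contains the proofs.

[^1]: References to their propositions follow the version of March 23, 2021.

## 2 Model

### 2.1 The Model

A firm has one idea, whose quality $\Delta$ has distribution $G$ and mean $M$. Throughout, a *prior* is a distribution with
$$\mathbb E|\Delta|<\infty,\qquad \mathbb P(\Delta>0)>0,\qquad \mathbb P(\Delta<0)>0.$$
An experiment of size $n\in\mathbb R^+$ costs $cn$ and yields a signal $\hat\Delta$ that is normal with mean $\Delta$ and known variance $\sigma^2/n$. After seeing the signal, the firm chooses whether to implement the idea, $S\in\{0,1\}$. Its payoff is $\mathbb E[S\Delta]-cn$.

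Fix $\alpha\in(0,1/2)$ and let $z:=\Phi^{-1}(1-\alpha)>0$. The *level-$\alpha$ rule* implements the idea if and only if the t-statistic $\sqrt n\hat\Delta/\sigma$ exceeds $z$. We say that $G$ *rationalizes* the rule if the rule is an optimal implementation strategy for every $n>0$.

### 2.2 Related Literature

The model with general priors is due to Azevedo et al. (2020), who show that fat tails change the optimal scale of experiments. The closest results on thresholds are proposition 1 of Azevedo et al. (2023) and the work of Goldberg and Johndrow (2017) and Sudijono et al. (2024). Goldberg and Johndrow derive the Gaussian threshold and note that a zero threshold satisfies the first-order condition for priors symmetric about zero. Sudijono et al. find Gaussian priors that make the 5% rule optimal at one given sample size, and compute its losses under fitted priors. We ask for a single prior that works at all sample sizes, and we bound losses over whole classes of priors.

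The conflict between fixed levels and Bayesian decisions goes back at least to Lindley (1957). Schervish et al. (2002) measure the incoherence of fixed-level tests of simple hypotheses. Known reconciliations let the prior depend on the sample size (Johnson, 2013) or weight the two errors differently in a minimax regret criterion (Tetenov, 2012). Improper power-law priors also give constant thresholds, by scale invariance. Our priors are proper, have a finite mean, and do not depend on $n$.

Our main tool is classical. Breiman (1967), Shepp (1967) and Novikov (1971) study the crossing of square-root boundaries and its critical moments, and Robbins and Siegmund (1970) develop mixtures of exponential martingales. Lemmas A.1 to A.3 are versions of standard facts from this literature, which we prove for completeness. To our knowledge, propositions 1 to 5 are new.

### 2.3 Notation and the Production Function

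Write $r:=\sqrt n/\sigma$. A firm that implements the idea when the t-statistic exceeds $x$ obtains expected quality
$$V(r,x):=\mathbb E[\Delta\,\Phi(r\Delta-x)].$$
The posterior mean at a t-statistic of $x$ has the sign of
$$-V_x(r,x)=\mathbb E[\Delta\,\phi(r\Delta-x)]=\phi(x)\,\mathbb E\big[\Delta e^{xr\Delta-r^2\Delta^2/2}\big].\tag{1}$$
The last expectation increases strictly from $-\infty$ to $+\infty$ in $x$. Its unique zero is the optimal threshold $t_n^*$, and the level-$\alpha$ rule is optimal at $n$ if and only if $t_n^*=z$.

The *production function* and its counterpart under the rule are
$$f(n):=\max_xV(r,x)-M^+,\qquad f_\alpha(n):=V(r,z)-M^+$$
for $n>0$, with $f(0)=f_\alpha(0)=0$. We have $f(n)>0$ for $n>0$, because $V(r,\cdot)$ has limits $M$ and $0$ and a strict interior maximum.

Finally, define the *size-weighted gain* $X$ and *size-weighted loss* $Y$ as positive random variables with
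$$\mathbb P(X>y)=\frac{\mathbb E[\Delta^+1\{\Delta^+>y\}]}{\mathbb E\Delta^+},\qquad \mathbb P(Y>y)=\frac{\mathbb E[\Delta^-1\{\Delta^->y\}]}{\mathbb E\Delta^-}.$$
Thus $\mathbb P(X>y)$ is the share of all potential gains that comes from ideas worth more than $y$.

## 3 Main Results

### 3.1 Priors That Rationalize the Rule of Thumb

Let $(W_u)_{u\ge1}$ be a standard Brownian motion started at $W_1=-z$. Define
$$\tau:=\inf\{u\ge1:W_u=z\sqrt u\},\qquad K:=\sqrt\tau .$$
The law of the iterated logarithm gives $\tau<\infty$ almost surely. To interpret $\tau$, suppose that an idea with no effect currently has a t-statistic of $-z$. Then $\tau$ is the factor by which the sample must grow before the t-statistic first reaches $+z$.

**Proposition 1** (Characterization)**.** *For any prior, the following are equivalent.*

1. *The prior rationalizes the level-$\alpha$ rule.*
2. *The rule is optimal at every sufficiently large integer sample size.*
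3. *The rule is optimal on a set of sample sizes with an accumulation point in $(0,\infty)$.*
4. *$M=0$, and $X$ has the same distribution as $K\cdot Y$, where $K$ is independent of $Y$.*

Condition 4 is also a construction. Take any positive $Y$ with $\mathbb E[1/Y]<\infty$ and set
$$G(d\delta)=\frac{m}{|\delta|}\Big(\mathbb P(KY\in d\delta)+\mathbb P(-Y\in d\delta)\Big),\tag{2}$$
where $m$ makes the total mass one. Then $\mathbb E\Delta^+=\mathbb E\Delta^-=m$, and condition 4 holds. Up to an atom at zero, every rationalizing prior has this form. We write $G_\alpha$ for the case $Y\equiv1$, in which every bad idea has quality $-1$.

For every other prior, the comparison in Azevedo et al. (2023) survives. By condition 3, the rule is optimal at only countably many $n$. Each such $n$ can be an optimal sample size only at the cost $c=f_\alpha'(n)$. So, for all but countably many costs, every strategy that runs an experiment and applies the rule is strictly suboptimal.

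**Proposition 2** (Success Rate and Tails)**.** *Suppose that $G$ rationalizes the level-$\alpha$ rule. Then:*

1. *$\mathbb P(\Delta>0\mid\Delta\ne0)=\alpha$.*
2. *The production function is strictly concave.*
3. *$\mathbb E[(\Delta^+)^{\gamma_\alpha}]=\infty$, where $\gamma_\alpha$ is the unique $\gamma\in(1,2)$ that solves*
$$\int_0^\infty a^{1-\gamma}(a-z)\,\phi(a-z)\,da=0.$$

*The exponent is sharp: under $G_\alpha$, $\mathbb E|\Delta|^\gamma<\infty$ for all $1\le\gamma<\gamma_\alpha$.*

A firm for which the 5% rule is always optimal must therefore believe that nineteen of every twenty consequential ideas are harmful. It must also believe that rare, very large successes exactly offset the harm.

The sample size from a power calculation can be optimal too. Take any $n_0>0$ and any $0<c\le f'(n_0)$, with $f$ computed under $G_\alpha$. Put weight $c/f'(n_0)$ on $G_\alpha$ and the remaining weight on zero. This multiplies $f$ by the same weight, so by strict concavity the optimal strategy is to sample $n_0$ users and apply the level-$\alpha$ rule.

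### 3.2 Lower Bounds on the Loss from the Rule of Thumb

Proposition 2 leaves open whether a prior with thinner tails could make the rule nearly optimal at all sample sizes. To answer this, define the *efficiency* of the rule as
$$e(G):=\inf_{n>0}\frac{f_\alpha(n)}{f(n)}.$$
For $0<\nu<1$ let
$$H_\nu(x):=\int_0^\infty a^{-\nu}\phi(a-x)\,da,$$
and define
$$b(\gamma):=\begin{cases}1&\text{if }1\le\gamma\le\gamma_\alpha,\\[2pt] H_{\gamma-1}(z)\big/\max_xH_{\gamma-1}(x)&\text{if }\gamma_\alpha<\gamma<2,\\[2pt] e^{-z^2/2}&\text{if }\gamma\ge2.\end{cases}$$
Lemma A.2 shows that $b(\gamma)<1$ whenever $\gamma>\gamma_\alpha$.

**Proposition 3** (Value of Experimentation)**.** *For every $\gamma\ge1$,*
$$\sup\{e(G):\mathbb E|\Delta|^\gamma<\infty\}=b(\gamma).$$
*For $\gamma\ge2$, the supremum is attained by every Gaussian prior with mean zero.*

By this measure, the mean-zero Gaussian prior is as favorable to the rule of thumb as any prior with finite variance.

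The main case is $\gamma_\alpha<\gamma<2$, where the prior may behave irregularly at every scale. The proof averages over sample sizes with a power weight. For a mean-zero prior, this average depends on the prior through only two moments, so we can compare the rule with the more lenient threshold that maximizes $H_{\gamma-1}$. The nearly extremal priors come from equation (2) with a threshold close to that one.

A firm that is committed to the rule can still adapt its sample size. Define
$$\Pi(c):=\sup_{n\ge0}\{f(n)-cn\},\qquad \Pi_\alpha(c):=\sup_{n\ge0}\{f_\alpha(n)-cn\}.$$
When $M=0$, these are the firm's profits without and with the commitment, and $\Pi(c)>0$ for all $c>0$.

**Proposition 4** (Profits)**.** *Suppose that $z\le2$. For every $\gamma\ge1$,*
$$\sup\left\{\inf_{c>0}\frac{\Pi_\alpha(c)}{\Pi(c)}:\ M=0,\ \mathbb E|\Delta|^\gamma<\infty\right\}=b(\gamma)^{2/(3-\min\{\gamma,2\})}.$$

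The restriction $z\le2$ covers the critical values 1.645 and 1.96. Because $\Pi_\alpha$ uses the best sample size for the rule, the upper bound also applies to any power calculation.

### 3.3 The Demand for Data

The rationalizing priors also solve an extremal problem whose statement does not mention significance tests. Let $n^*(c)$ be any optimal sample size at cost $c$.

**Proposition 5** (Demand for Data)**.** *Suppose that $\mathbb P(\Delta>0)=\alpha$ and $\mathbb P(\Delta=0)=0$. Then*
$$\int_0^\infty n^*(c)^{3/2}\,dc\ \le\ \tfrac32\,\sigma\,\phi(z),$$
*with equality if and only if $G$ rationalizes the level-$\alpha$ rule.*

The bound does not involve the size of gains or losses. Since $n^*$ is nonincreasing, it implies
$$n^*(c)\le\left(\frac{3\sigma\phi(z)}{2c}\right)^{2/3}.$$
So the $(\sigma/c)^{2/3}$ scaling of the minimax regret sample size in Azevedo et al. (2023) also caps the Bayesian sample size, with a constant that shrinks as successes become rare.

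## 4 Illustrative Numerical Example

We evaluate the constants with the series
$$H_\nu(x)=\phi(x)\sum_{k\ge0}2^{(k-1-\nu)/2}\,\Gamma\!\left(\frac{k+1-\nu}{2}\right)\frac{x^k}{k!}.$$
The values are rounded, and no proof uses them. The critical exponent $\gamma_\alpha$ is 1.28 at the 10% level, 1.17 at the 5% level, and 1.10 at the 2.5% level.

**Table 1: Best possible guarantees for the one-sided 5% rule.**

| Order $\gamma$ of the finite moment | $\le\gamma_\alpha$ | 1.3 | 1.5 | 1.75 | $\ge2$ |
|---|---|---|---|---|---|
| Share of value at the worst $n$ (proposition 3) | 100% | 98% | 86% | 61% | 26% |
| Share of profits at the worst $c$, for $M=0$ (proposition 4) | 100% | 97% | 82% | 45% | 7% |

For comparison, Azevedo et al. (2020) estimate a tail coefficient of about 1.3 at Bing, and Goldberg and Johndrow (2017) estimate 2.31 at eBay. Neither tail is fat enough to rationalize the 5% rule. The first is compatible with near optimality, though only for suitable priors. The second implies a finite variance and falls in the last column.

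Two caveats apply. First, the bounds concern the least favorable sample size or cost. On a restricted range of sample sizes, thin tails are compatible with small losses. Indeed, the prior proportional to $e^{-\varepsilon\delta}G_\alpha(d\delta)$, with $\varepsilon>0$, has all moments, and by equation (1) its optimal threshold is $z+\varepsilon\sigma/\sqrt n$. Second, we do not determine the analogue of proposition 4 when $M\ne0$ or $z>2$.

## 5 Conclusion

A fixed significance level can be exactly optimal at every sample size for a risk-neutral Bayesian firm. Among priors with a finite mean, this happens precisely when the mean is zero and gains and losses are linked by a Brownian hitting time (proposition 1). The link fixes the success rate and forces very fat tails (proposition 2). With thinner tails, the rule's worst-case loss is bounded away from zero by constants that cannot be improved (proposition 3 and, for mean-zero priors and $z\le2$, proposition 4). Given the success rate and no atom at zero, the rationalizing priors also maximize the aggregate demand for data (proposition 5).

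## A Proofs

We differentiate $V$ under the expectation without further comment. This is valid because $\delta^k\phi^{(j)}(r\delta-x)$ is bounded in $\delta$, locally uniformly in $(r,x)\in(0,\infty)\times\mathbb R$.

### A.1 Proof of Proposition 1

**Lemma A.1.** *For every $a>0$, $\ \mathbb E[\phi(aK-z)]=\phi(a+z)$.*

*Proof.* For $u\le\tau$, the martingale $\exp(aW_u-a^2u/2)$ is at most $\exp(az\sqrt u-a^2u/2)\le e^{z^2/2}$. Optional stopping gives
$$\mathbb E\big[e^{azK-a^2K^2/2}\big]=e^{-az-a^2/2}.\tag{3}$$
Multiply both sides by $\phi(z)$. □

*Proof of the proposition.* By equation (1), the rule is optimal at $n$ if and only if
$$\mathbb E\Delta^+\cdot\mathbb E[\phi(rX-z)]=\mathbb E\Delta^-\cdot\mathbb E[\phi(rY+z)].$$
By lemma A.1, applied conditionally on $Y$, this is equivalent to
$$\mathbb E\Delta^+\cdot\mathbb E[\phi(rX-z)]=\mathbb E\Delta^-\cdot\mathbb E[\phi(rKY-z)].\tag{4}$$
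So condition 4 implies condition 1.

**Condition 1 implies condition 4.** Letting $r\to0$ in equation (4) gives $\mathbb E\Delta^+=\mathbb E\Delta^-$, so $M=0$. With $\psi(v):=\phi(e^v-z)$, equation (4) becomes
$$\mathbb E[\psi(v+\log X)]=\mathbb E[\psi(v+\log KY)]\quad\text{for all }v\in\mathbb R.$$
We have $|\psi'(v)|\le Ce^{-|v|}$ for some $C$. Differentiating in $v$ and taking Fourier transforms gives
$$\widehat{\psi'}(\omega)\Big(\mathbb E[X^{i\omega}]-\mathbb E[(KY)^{i\omega}]\Big)=0\quad\text{for all }\omega\in\mathbb R.$$
The transform $\widehat{\psi'}$ is analytic for $|\operatorname{Im}\omega|<1$, and $\widehat{\psi'}(0)=-\phi(z)\ne0$. Its real zeros are therefore isolated. By continuity, $\log X$ and $\log KY$ have the same characteristic function, and hence the same distribution.

**Conditions 1, 2 and 3 are equivalent.** Condition 1 clearly implies the other two. For complex $n$ with $\operatorname{Re}n>0$, use the principal square root in $r=\sqrt n/\sigma$ and define
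$$F(n):=\mathbb E\big[\Delta e^{zr\Delta-r^2\Delta^2/2}\big].$$
For every real $\delta$,
$$\operatorname{Re}\Big(zr\delta-\frac{r^2\delta^2}{2}\Big)\le\frac{z^2(\operatorname{Re}r)^2}{2\operatorname{Re}(r^2)}=\frac{z^2}{4}\Big(1+\frac{|n|}{\operatorname{Re}n}\Big).$$
Since $\mathbb E|\Delta|<\infty$, $F$ is analytic on the half-plane. Its positive real zeros are the sample sizes at which the rule is optimal. Under condition 3, the identity theorem gives $F\equiv0$.

Under condition 2 we use Carlson's theorem (Titchmarsh, 1939, section 5.8). It states that a function analytic on $\operatorname{Re}w\ge0$, bounded by $Ce^{k|w|}$ with $k<\pi$, and zero at the nonnegative integers is identically zero. Choose an integer $N>z^2/(4\pi)$ such that $F$ vanishes at all integers $n\ge N$. Then
$$|F(N+w)|\le\mathbb E|\Delta|\cdot e^{z^2/2}\,e^{z^2|w|/(4N)}\quad\text{for }\operatorname{Re}w\ge0,$$
so again $F\equiv0$. □

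### A.2 Proof of Proposition 2

Write $h_\nu:=H_\nu'/\phi$.

**Lemma A.2.** *Let $0<\nu<1$.*

1. *$H_\nu''+xH_\nu'+\nu H_\nu=0$ and $h_\nu''-xh_\nu'+\nu h_\nu=0$. Moreover,*
$$h_\nu(x)=\nu\int_0^\infty a^{-1-\nu}\big(1-e^{ax-a^2/2}\big)\,da.\tag{5}$$
2. *There is an $x_\nu>0$ such that $H_\nu'>0$ on $(-\infty,x_\nu)$ and $H_\nu'<0$ on $(x_\nu,\infty)$.*
3. *The map $\nu\mapsto x_\nu$ is a continuous, strictly decreasing bijection from $(0,1)$ to $(0,\infty)$.*

*Proof.* Differentiating under the integral and then integrating by parts,
$$H_\nu''+xH_\nu'=\int_0^\infty a^{1-\nu}(a-x)\phi(a-x)\,da-H_\nu=(1-\nu)H_\nu-H_\nu .$$
This is the first equation. It gives $h_\nu'=-\nu H_\nu/\phi$, and differentiating again gives the second. Next, $h_\nu(x)=\int_0^\infty a^{-\nu}\,\partial_a(1-e^{ax-a^2/2})\,da$, and integration by parts gives equation (5).

For part 2, $h_\nu$ is strictly decreasing and $h_\nu(0)>0$. It must change sign, because $H_\nu$ is positive and tends to zero as $x\to\infty$.

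For part 3, fix $x>0$. Let $\mu(\nu)$ be the mean of the density on $(0,\infty)$ proportional to $a^{-\nu}\phi(a-x)$. Then $H_\nu'(x)$ has the sign of $\mu(\nu)-x$, and $\mu'(\nu)=-\operatorname{Cov}(a,\log a)<0$. As $\nu\to0$, $\mu(\nu)\to x+\phi(x)/\Phi(x)>x$. As $\nu\to1$, $\mu(\nu)\to0$, because $H_\nu(x)\to\infty$ while $\int_0^\infty a^{1-\nu}\phi(a-x)\,da$ stays bounded.

So exactly one $\nu$ has $x_\nu=x$, and every smaller $\nu'$ has $x_{\nu'}>x$. The map is thus a strictly decreasing bijection between intervals, and is therefore continuous. □

Let $\nu_\alpha$ be the solution of $x_\nu=z$. The lemma shows that $\gamma_\alpha=1+\nu_\alpha$ is well defined. It also shows that $b(1+\nu)=H_\nu(z)/H_\nu(x_\nu)$ for $\nu\in[\nu_\alpha,1)$. This ratio is continuous in $\nu$, and is less than one for $\nu>\nu_\alpha$.

**Lemma A.3.** *For $0<\nu<1$, $\mathbb E[K^\nu]<\infty$ if and only if $\nu<\nu_\alpha$.*

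*Proof.* Suppose that $\mathbb E[K^\nu]<\infty$. Subtract both sides of equation (3) from one and integrate against $\nu a^{-1-\nu}da$. Fubini's theorem applies because the integral in equation (5) converges absolutely and $\mathbb E[K^\nu]<\infty$. We obtain
$$\mathbb E[K^\nu]\,h_\nu(z)=h_\nu(-z)>0.$$
Hence $z<x_\nu$, that is, $\nu<\nu_\alpha$.

Conversely, suppose that $\nu<\nu_\alpha$, so that $h_\nu>0$ on $(-\infty,z]$. By Itô's formula and the differential equation for $h_\nu$, the process $u^{\nu/2}h_\nu(W_u/\sqrt u)$ is a local martingale. It is positive up to time $\tau$. Fatou's lemma gives $\mathbb E[K^\nu]\,h_\nu(z)\le h_\nu(-z)<\infty$. □

*Proof of the proposition.* Let $m:=\mathbb E\Delta^+=\mathbb E\Delta^-$.

**Part 1.** Integrating lemma A.1 over $a>0$ gives $(1-\alpha)\mathbb E[1/K]=\alpha$. Therefore
$$\mathbb P(\Delta>0)=m\,\mathbb E[1/X]=\mathbb E[1/K]\cdot m\,\mathbb E[1/Y]=\frac{\alpha}{1-\alpha}\,\mathbb P(\Delta<0).$$

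**Part 2.** We have $f(n)=V(r,z)$ and $V_r(r,z)=\mathbb E[\Delta^2\phi(r\Delta-z)]>0$. Differentiating the identity $\mathbb E[\Delta\phi(r\Delta-z)]=0$ in $r$ gives $\mathbb E[\Delta^2(r\Delta-z)\phi(r\Delta-z)]=0$. Hence
$$rV_{rr}(r,z)=-\mathbb E\big[r\Delta^3(r\Delta-z)\phi(r\Delta-z)\big]=-\mathbb E\big[\Delta^2(r\Delta-z)^2\phi(r\Delta-z)\big]<0.$$
So $f$ is increasing and strictly concave in $\sqrt n$, and therefore strictly concave in $n$.

**Part 3.** By proposition 1, $\mathbb E[(\Delta^+)^{1+\nu}]=m\,\mathbb E[K^\nu]\,\mathbb E[Y^\nu]$. By lemma A.3 this is infinite at $\nu=\nu_\alpha$. Under $G_\alpha$ it is finite for $0\le\nu<\nu_\alpha$, and $\Delta^-$ is bounded. □

### A.3 Proof of Proposition 3

The first lemma gives the upper bounds in propositions 3 and 4. The second gives the matching examples.

**Lemma A.4.** *Suppose that $M=0$ and $\mathbb E|\Delta|^{1+\nu}<\infty$, with $0<\nu<1$. Let $0\le x\le z$ and $\lambda,\kappa>0$. If $V(r,z)\ge\lambda V(\kappa r,x)$ for all $r>0$, then*
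$$\lambda\kappa^\nu\le H_\nu(z)/H_\nu(x).$$

*Proof.* With $m=\mathbb E\Delta^+=\mathbb E\Delta^-$, for every real $t$,
$$\begin{aligned}V(r,t)&=m\,\mathbb E[\Phi(rX-t)-\Phi(-rY-t)]\\&=m\int_0^\infty\Big(\mathbb P(X>a/r)\,\phi(a-t)+\mathbb P(Y>a/r)\,\phi(a+t)\Big)da.\end{aligned}\tag{6}$$
By Tonelli's theorem,
$$I(t):=\nu\int_0^\infty r^{-1-\nu}V(r,t)\,dr=m\,\mathbb E[X^\nu]H_\nu(t)+m\,\mathbb E[Y^\nu]H_\nu(-t),$$
which is finite and positive. The hypothesis gives $I(z)\ge\lambda\kappa^\nu I(x)$.

The ratio
$$\frac{H_\nu(t)}{H_\nu(-t)}=\frac{\int_0^\infty a^{-\nu}e^{at-a^2/2}\,da}{\int_0^\infty a^{-\nu}e^{-at-a^2/2}\,da}$$
increases in $t$. Thus $H_\nu(-z)/H_\nu(-x)\le H_\nu(z)/H_\nu(x)$, and so $I(z)/I(x)\le H_\nu(z)/H_\nu(x)$. □

**Lemma A.5.** *For every $\nu\in(\nu_\alpha,1]$ there is a mean-zero prior such that*

1. *$\mathbb E|\Delta|^\gamma<\infty$ for all $1\le\gamma<1+\nu$;*
2. *$f(n)/n^{\nu/2}$ is nonincreasing;*
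3. *$f_\alpha(n)\ge b(1+\nu)f(n)$ for all $n>0$.*

*For $\nu=1$, any mean-zero Gaussian prior has these properties.*

*Proof.* Consider first a mean-zero Gaussian prior with variance $s^2$, and let $\theta_n=s^2/(s^2+\sigma^2/n)$. Then $V(r,x)=s\sqrt{\theta_n}\,\phi(x\sqrt{1-\theta_n})$. So $f(n)/\sqrt n$ decreases, and
$$f_\alpha(n)/f(n)=e^{-z^2(1-\theta_n)/2}\ge e^{-z^2/2}.$$

Now let $\nu<1$, so that $0<x_\nu<z$. Define $K'$ in the same way as $K$, with $x_\nu$ in place of $z$. Take the prior in equation (2) with $K'$ in place of $K$ and with
$$\mathbb P(Y>y)=\min\{1,y^{-\nu}\}.$$
By proposition 1, applied at level $1-\Phi(x_\nu)$, the optimal threshold is always $x_\nu$. That is, $f(n)=V(r,x_\nu)$ and $V_x(r,x_\nu)=0$. By lemma A.3 at the same level, $K'$ has finite moments of all positive orders below $\nu$. So does $Y$, which proves property 1.

Both of the functions
$$y^\nu\,\mathbb P(Y>y)=\min\{y^\nu,1\},\qquad y^\nu\,\mathbb P(X>y)=\mathbb E\min\{y^\nu,(K')^\nu\}$$
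are nondecreasing in $y$. By equation (6), $r^{-\nu}V(r,x)$ is nonincreasing in $r$ for every $x$. This proves property 2, and shows that $rV_r\le\nu V$.

Direct differentiation of $\delta\,\Phi(r\delta-x)$ gives $V_{xx}+xV_x+rV_r=0$. Hence $V_{xx}+xV_x+\nu V\ge0$. By lemma A.2,
$$\frac{\partial}{\partial x}\left(\frac{V_xH_\nu-VH_\nu'}{\phi}\right)=\frac{H_\nu}{\phi}\,\big(V_{xx}+xV_x+\nu V\big)\ge0.$$
At $x=x_\nu$, both $V_x$ and $H_\nu'$ vanish. So $V_xH_\nu-VH_\nu'\ge0$ on $[x_\nu,\infty)$, and $V/H_\nu$ is nondecreasing there. Therefore
$$f_\alpha(n)=V(r,z)\ge\frac{H_\nu(z)}{H_\nu(x_\nu)}\,V(r,x_\nu)=b(1+\nu)f(n).\qquad\square$$

*Proof of the proposition.* **Upper bound.** Always $e(G)\le1$, so assume that $\gamma>\gamma_\alpha$ and $e(G)>0$. As $n\to0$, $f_\alpha(n)\to\alpha M-M^+$, which is negative unless $M=0$. So $M=0$, and $V(r,z)\ge e(G)V(r,x)$ for all $r$ and $x$.

If $\gamma<2$, lemma A.4 with $\nu=\gamma-1$, $x=x_\nu$ and $\kappa=1$ gives $e(G)\le b(\gamma)$.

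If $\gamma\ge2$, the lemma gives $e(G)\le H_\nu(z)/H_\nu(0)$ for every $\nu\in(0,1)$. As $\nu\to1$, $(1-\nu)H_\nu(x)\to\phi(x)$, so this ratio tends to $e^{-z^2/2}$.

**Lower bound.** For $\gamma<\gamma_\alpha$, use $G_\alpha$. For $\gamma_\alpha\le\gamma<2$, use lemma A.5 with $\nu\downarrow\gamma-1$ and the continuity of $b$. For $\gamma\ge2$, use the Gaussian case of lemma A.5. □

### A.4 Proof of Proposition 4

*Proof.* Let $M=0$. Then $f(n)\ge V(r,0)=\mathbb E[|\Delta|(\Phi(r|\Delta|)-1/2)]$, which is at least a positive multiple of $r$ for small $r$. So $\Pi(c)>0$ for all $c>0$.

**Upper bound.** We first show that $f_\alpha$ is concave. It is continuous at zero, and
$$f_\alpha'(n)=\frac{1}{2\sigma^2}\,\mathbb E\left[\frac{\Delta^2\phi(r\Delta-z)}{r}\right]>0.$$
For $\delta\ne0$ and $a=r|\delta|$, the integrand is $|\delta|^3\phi(a\mp z)/a$. Its logarithmic derivative in $a$ is $\pm z-(a+1/a)$, which is nonpositive because $z\le2$. So $f_\alpha'$ is nonincreasing.

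Let $\rho:=\inf_c\Pi_\alpha(c)/\Pi(c)\le1$. We may assume that $\rho>0$ and $\gamma>\gamma_\alpha$. Fix $n>0$ and take $c=f_\alpha'(n)$. By concavity,
$$f_\alpha(n)-cn=\Pi_\alpha(c)\ge\rho\,\Pi(c)\ge\rho f(n/\rho)-cn.$$
Hence $V(r,z)\ge\rho V(r/\sqrt\rho,x)$ for all $r$ and $x$. Lemma A.4 gives
$$\rho^{1-\nu/2}\le H_\nu(z)/H_\nu(x)$$
for $0\le x\le z$ and every $\nu\in(0,1)$ with $1+\nu\le\gamma$. If $\gamma<2$, take $\nu=\gamma-1$ and $x=x_\nu$ to get $\rho\le b(\gamma)^{2/(3-\gamma)}$. If $\gamma\ge2$, take $x=0$ and let $\nu\to1$ to get $\rho\le e^{-z^2}$.

**Lower bound.** Take a prior from lemma A.5 and set $\rho:=b(1+\nu)^{2/(2-\nu)}\le1$. Properties 3 and 2 give
$$f_\alpha(n)\ge\rho^{1-\nu/2}f(n)\ge\rho f(n/\rho).$$
Subtracting $cn$ and maximizing over $n$ yields $\Pi_\alpha(c)\ge\rho\,\Pi(c)$ for all $c$. As before, let $\nu\downarrow\gamma-1$ if $\gamma_\alpha\le\gamma<2$, use the Gaussian prior if $\gamma\ge2$, and use $G_\alpha$ if $\gamma<\gamma_\alpha$. □

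### A.5 Proof of Proposition 5

*Proof.* Let $\bar f$ be the least concave majorant of $f$. Both functions are bounded by $L:=\mathbb E\Delta^+-M^+$ and converge to $L$ as $n\to\infty$.

Any maximizer of $f(n)-cn$ also maximizes $\bar f(n)-cn$. So, wherever $\bar f$ is differentiable, the set $\{c>0:n^*(c)>n\}$ has length $\bar f'(n)$. Applying Tonelli's theorem twice,
$$\int_0^\infty n^*(c)^{3/2}dc=\frac32\int_0^\infty\sqrt n\,\bar f'(n)\,dn=\frac{3\sigma}{2}\int_0^\infty\big(L-\bar f(\sigma^2r^2)\big)\,dr.$$
We have $\bar f\ge f\ge f_\alpha$, and
$$L-f_\alpha(n)=\mathbb E\big[\Delta^+\Phi(z-r\Delta^+)+\Delta^-\Phi(-z-r\Delta^-)\big].$$
For $y>0$, $\int_0^\infty y\,\Phi(t-ry)\,dr=\phi(t)+t\Phi(t)$. Therefore
$$\int_0^\infty\big(L-f_\alpha(\sigma^2r^2)\big)\,dr=\alpha\big(\phi(z)+z(1-\alpha)\big)+(1-\alpha)\big(\phi(z)-z\alpha\big)=\phi(z).$$
This proves the inequality.

Equality forces $f=f_\alpha$ almost everywhere, so $G$ rationalizes the rule by proposition 1. Conversely, if $G$ rationalizes the rule, then $\bar f=f=f_\alpha$ by proposition 2, and equality holds. □
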